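# A harmonic law for cut selection in multicut decomposition methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the proportion of cuts selected by CuSMuDA (multicut decomposition with cut selection of Level 1 type) on a class of strongly convex multistage stochastic programs with a continuous disturbance. At each stage this proportion converges to a deterministic limit, which is of order $1/n$ when $n$ stages remain. Over $T$ stages, the limits add up to $(c_d+o(1))\log T$. The constant $c_d$ is explicit and depends only on the state dimension $d$; for instance $c_1=2$ and $c_2=35/12$. We also obtain the exact asymptotic error of the lower bound. For long horizons it is the same, to first order, with and without cut selection.

**Keywords:** Stochastic programming; Stochastic Dual Dynamic Programming; Cut selection; Poisson process; Laguerre tessellation.

**AMS subject classifications:** 90C15, 90C39, 60D05.

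## 1. Introduction

Stochastic Dual Dynamic Programming (SDDP) (Pereira and Pinto 1991) approximates recourse functions from below by maxima of affine functions, called cuts. Its multicut variant MuDA, based on (Birge and Louveaux 1988), computes at every iteration one cut per stage and per realization. To keep the subproblems small, the Territory algorithm (Pfeiffer et al. 2012) and Level 1 (de Matos et al. 2015) use only cuts that are highest at some trial point. A limited memory version was given in (Guigues 2017). In (Guigues and Bandarra 2017), a family of such strategies was combined with MuDA under the name CuSMuDA, and finite convergence was proved for linear programs; see also (Guigues and Bandarra 2019).

The benefit of these strategies depends on the proportion of cuts they select. This proportion is plotted stage by stage in (Guigues and Bandarra 2017). For Level 1 it equals one at the last stage, tends to be smaller at early stages, and varies little between realizations. The explanation suggested there is that errors propagate backward and make old cuts obsolete. We ask what law this proportion obeys.

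To our knowledge, the question has only been examined numerically. The complexity bounds of (Lan 2022, Zhang and Sun 2022, Leclère 2026) are worst-case iteration counts for methods that keep all cuts. The asymptotic estimates of (Gaubert et al. 2011), which build on (Gruber 1993), concern the best approximation of one known function.

For a linear program with finitely many scenarios, a simplex solver produces finitely many distinct cuts, so that late iterations only add duplicates. To describe the regime where the scenario tree is far from exhausted, we consider strongly convex costs and add a continuous disturbance to the dynamics. We prove the following.

1. At each stage and for each realization, the proportion of cuts selected after $k$ iterations converges as $k\to\infty$. So does $k^{2/d}$ times the error of the lower bound. The limits are given by a backward recursion (Theorem 1).
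2. The limiting proportion at stage $t<T$ is of order $1/(T-t)$. Averaged over realizations and summed over stages, it is asymptotic to $c_d\log T$ (Theorem 2), where
$$
c_d=\frac{(d+2)(d^2+3d+4)}{2(d+1)(d+4)}\prod_{i=1}^d\Big(1+\frac{2}{(d+2)i}\Big).\tag{1}
$$
For time-homogeneous problems with $C^2$ data and interior controls, the proportion itself is asymptotic to $c_d/(T-t)$ (Corollary 1).
3. The ratio of the limiting errors of CuSMuDA and MuDA tends to one as $T\to\infty$ (Theorem 2).

Thus, with $M$ equally likely realizations per stage, about $c_dMk\log T$ of the $M(T-1)k$ computed cuts are selected. The constant depends neither on the costs nor on the dynamics.

The proof shows that rescaled cuts behave like a Poisson process of paraboloids. Such processes arise for random polytopes (Calka et al. 2013), and the tessellation we obtain for long horizons is one of those studied in (Gusakova et al. 2022). The passage from local limits to a law of large numbers follows the stabilization method of (Penrose and Yukich 2003). The additional difficulties here are that trial points are chosen adaptively and that each cut depends on the selections made at later stages.

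Section 2 states the assumptions and Section 3 describes the algorithms. Section 4 proves the limit theorem. Section 5 applies it to long horizons and to linear programs. The constant (1) is computed in the Appendix.

## 2. Problem formulation and assumptions

States belong to a compact convex set $K\subset\mathbb R^d$ of diameter $D$ and, after a change of units, of volume one. Controls belong to a nonempty compact convex subset $U$ of a Euclidean space. The initial state $x_0\in K$ is given.

At stage $t=1,\ldots,T$ we observe $\xi_t$, which equals $\xi_{tj}$ with probability $p_{tj}>0$ for $j=1,\ldots,M_t$, with $M_1=1$. We then choose $u\in U$, pay $f_{tj}(x_{t-1},u)$, and move to
$$x_t=\Phi_{tj}(x_{t-1},u,w_t)\in K.$$
The disturbance $w_t$ has compact support and is revealed after $u$ is chosen. The map $\Phi_{tj}$ is continuous, and affine in $z=(x,u)$. All the $\xi_t$ and $w_t$ are independent. Put
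$$
P_{tj}\varphi(z)=\mathbb E[\varphi(\Phi_{tj}(z,w_t))],\qquad \mathcal B_{tj}\varphi(x)=\min_{u\in U}\,(f_{tj}+P_{tj}\varphi)(x,u).
$$
The dynamic programming equations are
$$
\mathcal Q_{T+1}=0,\qquad \mathfrak Q_{tj}=\mathcal B_{tj}\mathcal Q_{t+1},\qquad \mathcal Q_t=\sum_j p_{tj}\mathfrak Q_{tj}.
$$

Fix $L\ge1$. A function is *$L$-regular* if it is differentiable near $K\times U$ and its gradient is bounded by $L$ and $L$-Lipschitz on $K\times U$. Throughout, we assume:

- **(A1)** Each $f_{tj}$ is $L$-regular and $f_{tj}(z)-|z|^2/(2L)$ is convex on $K\times U$.
- **(A2)** For $z\in K\times U$, the vector $\Phi_{tj}(z,w_t)$ has a density $q_{tj}(z,\cdot)$ on $K$. The function $q_{tj}$ is continuous, $1/L\le q_{tj}\le L$, and each $q_{tj}(\cdot,y)$ is $L$-regular.

**Example 2.1.** Let $K=[0,1]^d$ and $U=[-1,1]^d$, take strongly convex quadratic costs, and let $w_t$ be uniform on $K$. The assumptions hold for the componentwise dynamics $x_t=w_t+\frac14w_t(1-w_t)(x_{t-1}+u)$. They also hold for linear dynamics with a smooth additive noise that keeps the state in $K$, if with a fixed positive probability the state is redrawn uniformly in $K$.

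Write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. Since $q_{tj}(z,\cdot)-1/L$ is nonnegative with integral $1-1/L$, every bounded measurable $\varphi$ satisfies
$$
|P_{tj}\varphi(z)-P_{tj'}\varphi(z')|\le(1-1/L)\operatorname{osc}\varphi.\tag{2}
$$

**Lemma 1.** *Let $\varphi$ be convex and continuous on $K$, $\Lambda=L(1+\operatorname{osc}\varphi)$, and $\psi=\mathcal B_{tj}\varphi$. The minimizing control is unique and continuous in $x$. The function $\psi$ is $\Lambda$-Lipschitz, $\psi-|x|^2/(2L)$ is convex, and $\psi-\Lambda|x|^2/2$ is concave. In particular, $\psi$ is differentiable in the interior of $K$. Moreover, $\operatorname{osc}\mathcal Q_t\le L^2D$ for all $t$.*

*Proof.* The function $P_{tj}\varphi$ is convex and equals $\min\varphi+\int q_{tj}(\cdot,y)(\varphi(y)-\min\varphi)\,dy$. Hence $J=f_{tj}+P_{tj}\varphi$ is strongly convex, and its gradient is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Strong convexity and compactness give the assertion on the control. Minimization over $u$ preserves the Lipschitz constant, the concavity in $x$ of $J-\Lambda|x|^2/2$, and the convexity of $J-|x|^2/(2L)$. Finally, (2) gives $\operatorname{osc}\mathcal Q_t\le LD+(1-1/L)\operatorname{osc}\mathcal Q_{t+1}$. ∎

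Let $u_{tj}(x)$ be the optimal control, and let $\pi_t$ be the law of the incoming state $x_{t-1}$ under the optimal policy. For $t\ge2$ we identify $\pi_t$ with its density, which is continuous with values in $[1/L,L]$.

By Alexandrov's theorem, $\mathfrak Q_{tj}$ has a second-order expansion at almost every $x$. Its Hessian $H_{tj}(x)$ has eigenvalues in $[1/L,L+L^3D]$; on the exceptional set we take $H_{tj}=I$. For $t\ge2$ define
$$
b_{tj}=\pi_t^{-2/d}\det(H_{tj}/2)^{1/d},\qquad \nu_{tj}=\pi_t\,b_{tj}^{d/(d+2)},\qquad \omega_{tj}=\int_K\nu_{tj},\qquad \omega_t=\sum_jp_{tj}\omega_{tj}.
$$
These quantities lie between positive constants depending only on $d,L,D$. We also put $\Omega_t=\sum_{s=t+1}^T\omega_s$ and $\beta=2/(d+2)$, and we denote by $\kappa_d$ the volume of the unit ball.

## 3. Algorithms

### 3.1. Multicut decomposition

After $k\ge1$ iterations, the approximations are
$$
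\mathfrak Q^k_{tj}=\max_{i\in S^k_{tj}}\mathcal C^i_{tj},\qquad \mathcal Q^k_t=\sum_jp_{tj}\mathfrak Q^k_{tj},
$$
where $\mathcal C^i_{tj}$ is the cut computed at iteration $i$. For MuDA, $S^k_{tj}=\{1,\ldots,k\}$. We write $\underline{\mathfrak Q}^k_{tj}=\mathcal B_{tj}\mathcal Q^k_{t+1}$ and denote the corresponding minimizer by $u^k_{tj}(x)$.

**Step 1: Initialization.** Take constant lower bounds $\mathcal Q^0_t$, set $\mathcal Q^k_{T+1}=0$ for all $k$, and start with $k=1$.

**Step 2: Forward pass.** Draw a fresh independent sample of $(\xi_t,w_t)_t$. Simulate the controls $u^{k-1}_{tj}$ from $x_0$ to obtain trial points $x^k_1,\ldots,x^k_{T-1}$.

**Step 3: Backward pass.** For $t=T,\ldots,2$ and every $j$, let $\mathcal C^k_{tj}$ be the tangent to $\underline{\mathfrak Q}^k_{tj}$ at $x^k_{t-1}$, and update $S^k_{tj}$. The lower bound is $z^k_{\inf}=\underline{\mathfrak Q}^k_{11}(x_0)$.

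**Step 4.** Increase $k$ by one and return to Step 2.

By induction, $\mathcal C^k_{tj}\le\underline{\mathfrak Q}^k_{tj}\le\mathfrak Q_{tj}$ on $K$. Let $\mathcal F_k$ be the history of the first $k$ iterations. For $t\ge2$, the point $x^k_{t-1}$ has a conditional density $\pi^k_t$ given $\mathcal F_{k-1}$, with values in $[1/L,L]$. In particular, trial points are almost surely interior.

### 3.2. Multicut decomposition with cut selection

In CuSMuDA, a selector chooses, at each trial point $x^m_{t-1}$ with $m\le k$, a nonempty subset of the cuts among $\mathcal C^1_{tj},\ldots,\mathcal C^k_{tj}$ that are highest at this point. The set $S^k_{tj}$ is the union of these choices. Level 1 chooses all the highest cuts, and its limited memory version chooses the oldest. In our setting the selector does not matter.

**Lemma 2.** *Almost surely, $\mathcal C^i_{tj}(x^m_{t-1})\ne\mathcal C^\ell_{tj}(x^m_{t-1})$ for all $\ell<i$ and all $m$.*

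*Proof.* Given $\mathcal F_{i-1}$, the trial points of iteration $i$ have a joint density. Hence $x^i_{t-1}$ has a density given $\mathcal F_{i-1}$ and $x^i_t,\ldots,x^i_{T-1}$. These data determine the strictly convex function $\psi=\underline{\mathfrak Q}^i_{tj}$.

If $m=i$, a tie places $x^i_{t-1}$ in $\{\psi=\mathcal C^\ell_{tj}\}$, which meets every line at most twice. If $m<i$, it places $x^i_{t-1}$ in a given level set of $x\mapsto\psi(x)+\langle\nabla\psi(x),x^m_{t-1}-x\rangle$. This function decreases strictly along rays from $x^m_{t-1}$. Both sets are therefore null.

In particular, $\mathcal C^i_{tj}\ne\mathcal C^\ell_{tj}$ almost surely. For $m>i$, a tie then places $x^m_{t-1}$ in a hyperplane determined by $\mathcal F_{m-1}$, which has probability zero. ∎

## 4. Convergence analysis

In this section $T$ is fixed, and $C$ denotes constants independent of the iteration and of the state.

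### 4.1. Error bounds

For $k\ge1$ define the nonnegative errors
$$
\Delta^k_{tj}=\mathfrak Q_{tj}-\mathfrak Q^k_{tj},\qquad \Delta^k_t=\mathcal Q_t-\mathcal Q^k_t,\qquad \varepsilon^k_t=\int_K\Delta^k_t,\qquad e^k_{tj}=\mathfrak Q_{tj}-\underline{\mathfrak Q}^k_{tj}.
$$
Thus $e^k_{tj}$ is the error that a new cut inherits from later stages. Let
$$r^k_t(x)=k^{1/d}\min_{\lceil k/2\rceil\le i\le k}|x-x^i_{t-1}|.$$

**Lemma 3.** *The following hold for MuDA and CuSMuDA.*

*(i) For $t\ge1$, we have $\varepsilon^k_{t+1}/L\le e^k_{tj}\le L\varepsilon^k_{t+1}$ and*
$$
\big|e^k_{tj}(x)-P_{tj}\Delta^k_{t+1}(x,u_{tj}(x))\big|\le C(\varepsilon^k_{t+1})^{3/2}.
$$

*(ii) For $t\ge2$ and $x\in K$,*
$$
k^{2/d}\Delta^k_{tj}(x)\le C\big(k^{2/d}\varepsilon^{\lceil k/2\rceil}_{t+1}+r^k_t(x)^2\big),\qquad \mathbb P(r^k_t(x)>r)\le e^{-r^d/C}.
$$

*(iii) For $t\ge2$, each moment of $k^{2/d}\Delta^k_{tj}(x)$ and of $k^{2/d}\varepsilon^k_t$ is bounded uniformly in $k$ and $x$. Moreover, $\sup_K|\pi^k_t-\pi_t|\to0$ in probability.*

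*Proof.* (i) Inserting each of the controls $u_{tj}(x)$ and $u^k_{tj}(x)$ into the problem solved by the other gives
$$
P_{tj}\Delta^k_{t+1}(x,u_{tj}(x))\le e^k_{tj}(x)\le P_{tj}\Delta^k_{t+1}(x,u^k_{tj}(x)).\tag{3}
$$
The first claim follows from (A2). The suboptimality of $u^k_{tj}(x)$ in the true problem is the right side of (3) minus $e^k_{tj}(x)$. Strong convexity therefore yields
$$
|u^k_{tj}(x)-u_{tj}(x)|^2\le2L^2\varepsilon^k_{t+1}.\tag{4}
$$
The outer terms of (3) differ by at most $L|u^k_{tj}(x)-u_{tj}(x)|\,\varepsilon^k_{t+1}$, which proves the second claim.

(ii) By Lemma 1 and backward induction on $t$, the slopes of the cuts and the oscillations of the $\mathcal Q^k_t$ are bounded independently of $k$. So a single constant $\Lambda$ serves for all $\underline{\mathfrak Q}^k_{tj}$. Write $x^i=x^i_{t-1}$ and $g_i=\mathfrak Q_{tj}-\mathcal C^i_{tj}$. Lemma 1 and (i) give
$$
C^{-1}(\varepsilon^i_{t+1}+|x-x^i|^2)\le g_i(x)\le C(\varepsilon^i_{t+1}+|x-x^i|^2).
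$$
For each $i\le k$, some $\ell\in S^k_{tj}$ satisfies $g_\ell(x^i)\le g_i(x^i)$. Then $\varepsilon^\ell_{t+1}+|x^i-x^\ell|^2\le C\varepsilon^i_{t+1}$, and so $g_\ell(x)\le C(\varepsilon^i_{t+1}+|x-x^i|^2)$. It follows that $\Delta^k_{tj}(x)$ lies between two positive constant multiples of
$$\min_{i\le k}\,(\varepsilon^i_{t+1}+|x-x^i|^2).$$
This minimum is nonincreasing in $k$, so $\varepsilon^k_t\le C\varepsilon^i_t$ for $i\le k$. Using this fact at stage $t+1$ and restricting the minimum to $i\ge\lceil k/2\rceil$ gives the first inequality.

For $\varrho\le D$, the ball of radius $\varrho$ around $x$ contains $x+(\varrho/D)(K-x)\subset K$. Each trial point falls in this ball with conditional probability at least $(\varrho/D)^d/L$. This gives the tail bound.

(iii) The moment bounds follow from (ii) and Minkowski's inequality, by backward induction from $\varepsilon^k_{T+1}=0$. By (4), the controls then converge uniformly, in probability. Forward induction in
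$$\pi^k_{t+1}(y)=\sum_jp_{tj}\int q_{tj}(x,u^{k-1}_{tj}(x),y)\,\pi^k_t(dx),$$
starting from the point mass at $x_0$, proves the last claim. ∎

### 4.2. A Poisson model of cut selection

Let $\theta\ge0$, and let $(y_i,s_i)$ be a Poisson process of unit intensity on $\mathbb R^d\times(0,1]$. Put
$$G_i(v)=\theta s_i^{-2/d}+|v-y_i|^2.$$
The *site* $y_i$ will represent a trial point, $s_i$ its date, and $G_i$ the gap between the recourse function and the cut.

Say that $i$ *wins* at $v$ if $G_i(v)<G_\ell(v)$ for all $\ell\ne i$, and that $i$ is *selected* if it wins at some site. Almost surely there is no tie at any site. Indeed, if $G_i(y_m)=G_\ell(y_m)$ and $i\notin\{\ell,m\}$, then $y_i$ lies on a sphere determined by the other variables. So every site has a winner.

Let $R(\theta)$ be the mean number of selected sites per unit volume, and put
$$
F(\theta)=\mathbb E\min_{i\text{ selected}}G_i(0)-\theta,\qquad F_0(\theta)=\mathbb E\min_iG_i(0)-\theta.
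$$
The function $F_0$ is positive and nondecreasing. It is finite, as one sees by using the nearest site with $s_i\ge1/2$. If $\ell$ wins at $y_i$, then $G_\ell(y_i)\le G_i(y_i)$. Since $|v-y_\ell|^2\le2|v-y_i|^2+2|y_i-y_\ell|^2$, this gives
$$
G_\ell(v)-\theta\le2(G_i(v)-\theta)\quad\text{for all }v.\tag{5}
$$
Hence $F_0\le F\le2F_0$.

**Lemma 4.** *We have $R(0)=1$ and $0<R(\theta)<1$ for $\theta>0$. As $\theta\to\infty$,*
$$
F(\theta)\sim F_0(\theta)\sim\alpha_d(2\theta/d)^\beta,\qquad R(\theta)\sim\gamma_d(2\theta/d)^{\beta-1},
$$
*where $\alpha_d=(\beta\kappa_d)^{-\beta}\,\Gamma(1+\beta)$ and $\gamma_d=\beta c_d\alpha_d$.*

*Proof.* If $\theta=0$, every index wins at its own site. For $\theta>0$ put $\sigma=(2\theta/d)^{1/(d+2)}$. The points
$$(y,h)=\big(y_i/\sigma,\ \theta(s_i^{-2/d}-1)/\sigma^2\big)$$
form a Poisson process $\Pi_\theta$ on $\mathbb R^d\times[0,\infty)$ with intensity
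$$\lambda_\theta(h)=(1+\sigma^2h/\theta)^{-1-d/2}.$$
Since $\lambda_\theta$ increases to 1 as $\theta\to\infty$, we can couple these processes so that $\Pi_\theta$ increases to a process $\Pi_\infty$ of unit intensity. For $0<\theta\le\infty$ let
$$\underline G_\theta(v)=\min_{(y,h)\in\Pi_\theta}(h+|v-y|^2).$$
On a bounded set of $v$, only finitely many points of $\Pi_\infty$ attain this minimum. Hence $\underline G_\theta=\underline G_\infty$ on that set for large $\theta$. Also, the sites of $\Pi_\infty$ are dense in $\mathbb R^d$.

Almost surely, one point of $\Pi_\infty$ wins on a neighborhood of 0. For large $\theta$ this point belongs to $\Pi_\theta$, and the neighborhood contains a site of $\Pi_\theta$, so the point is selected. By (5), for $\theta\ge1$ we may apply dominated convergence with the bound $2\underline G_1(0)$. Thus $F(\theta)/\sigma^2$ and $F_0(\theta)/\sigma^2$ both tend to $\mathbb E\,\underline G_\infty(0)$.

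An added point $(0,h)$ wins at $v$ exactly when $h<\underline G_\theta(v)-|v|^2$. Let $Z_\theta$ be the supremum of $\underline G_\theta(v)-|v|^2$ over $v=0$ and the sites of $\Pi_\theta$. Mecke's formula (Last and Penrose 2017, Chapter 4) gives
$$
\sigma^dR(\theta)=\int_0^\infty\lambda_\theta(h)\,\mathbb P(Z_\theta>h)\,dh.\tag{6}
$$
We have
$$\underline G_\theta(v)-|v|^2=\min_{\Pi_\theta}\,(h+|y|^2-2\langle v,y\rangle).$$
In each open orthant, choose the point of $\Pi_\theta$ that minimizes $h+|y|^2$. Using an orthant whose closure contains $v$, we see that this expression tends to $-\infty$ as $|v|\to\infty$. It is also bounded above by the largest of the $2^d$ minima, which is integrable. Thus $0<Z_\theta<\infty$ almost surely. Since $\int\lambda_\theta=\sigma^d$, (6) gives $0<R(\theta)<1$.

These two upper bounds for $\theta=1$ apply to all $\theta\ge1$. With the eventual equality on bounded sets and the density of the sites, they show that
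$$Z_\theta\to Z:=\sup_v\,(\underline G_\infty(v)-|v|^2)$$
almost surely and in $L^1$. By (6), $\sigma^dR(\theta)\to\mathbb EZ$. The Appendix shows that $\mathbb E\,\underline G_\infty(0)=\alpha_d$ and $\mathbb EZ=\gamma_d$. ∎

### 4.3. The limiting proportion of cuts

Set $a_{Tj}=0$ and, for $t=T,\ldots,2$, define
$$
\begin{aligned}
\mu_{tj}&=a_{tj}+b_{tj}F(a_{tj}/b_{tj}),\qquad \mu_t=\sum_jp_{tj}\mu_{tj},\\
a_{t-1,j}(x)&=P_{t-1,j}\,\mu_t\,(x,u_{t-1,j}(x)).
\end{aligned}\tag{7}
$$
The functions $\mu_t$ are bounded and the functions $a_{tj}$ are continuous.

**Theorem 1.** *Let (A1) and (A2) hold. For CuSMuDA with any selectors, for $t\ge2$, every $j$, and every continuous $\varphi$ on $K$,*
$$
\frac1k\sum_{i\in S^k_{tj}}\varphi(x^i_{t-1})\longrightarrow\int_K\varphi\,\pi_t\,R(a_{tj}/b_{tj})\tag{8}
$$
*in probability. In particular,*
$$|S^k_{tj}|/k\longrightarrow\rho_{tj}:=\int_K\pi_t\,R(a_{tj}/b_{tj}),$$
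*with $\rho_{Tj}=1$ and $0<\rho_{tj}<1$ for $t<T$. Moreover, in probability,*
$$
k^{2/d}\big(\mathcal Q_1(x_0)-z^k_{\inf}\big)\longrightarrow a_{11}(x_0).\tag{9}
$$
*For MuDA, (9) holds with $F_0$ in place of $F$ in (7).*

*Proof.* We prove by backward induction
$$
\mathcal H(t):\qquad \max_j\sup_K|k^{2/d}e^k_{tj}-a_{tj}|\to0\quad\text{in probability}.
$$
The statement $\mathcal H(T)$ is trivial, and $\mathcal H(1)$ implies (9). Assume $\mathcal H(t)$ for some $t\ge2$, and denote the quantity appearing in it by $\delta_k$. We show (8) and $\mathcal H(t-1)$.

Fix $j$, drop the indices $t,j$, and write $x^i=x^i_{t-1}$. Around a point $x\in K$, use the rescaled variables
$$
y_i=k^{1/d}(x^i-x),\qquad s_i=i/k,\qquad G^k_i(v)=k^{2/d}(\mathfrak Q-\mathcal C^i)(x+k^{-1/d}v),
$$
for $i\le k$ and $v\in k^{1/d}(K-x)$. Define
$$
Y^k(x)=\min_{i\in S^k}G^k_i(0)=k^{2/d}\Delta^k_{tj}(x),\qquad N^k(x)=|\{i\in S^k:|y_i|\le1\}|.
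$$
We will evaluate these at points $X,X'$ that are uniform on $K$ and independent of each other and of the algorithm.

**a. Trial points.** Fix distinct interior points $x,x'$. We claim that the processes $(y_i,s_i)$ and $(y_i',s_i)$ around them converge jointly in distribution to independent Poisson processes on $\mathbb R^d\times[0,1]$, with intensities $\pi(x)$ and $\pi(x')$.

Take continuous $g,g'\ge0$ with compact support. Put $V_i=\exp(-g(y_i,s_i)-g'(y'_i,s_i))$ and $\chi_i=\mathbb E[V_i\mid\mathcal F_{i-1}]$. For large $k$,
$$
\begin{aligned}
k(1-\chi_i)={}&\int(1-e^{-g(y,s_i)})\,\pi^i(x+k^{-1/d}y)\,dy\\
&+\int(1-e^{-g'(y,s_i)})\,\pi^i(x'+k^{-1/d}y)\,dy .
\end{aligned}
$$
Hence $\prod_{i\le k}\chi_i$ is bounded away from zero. By Lemma 3(iii) and the continuity of $\pi$, it converges in probability to
$$\exp\Big(-\pi(x)\iint(1-e^{-g})-\pi(x')\iint(1-e^{-g'})\Big).$$
Since $\mathbb E\prod_i(V_i/\chi_i)=1$ and $0\le V_i\le1$, the expectation $\mathbb E\prod_iV_i$ has the same limit. The Laplace functionals thus converge, which proves the claim.

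**b. Cuts.** Rescale around $X$, fix $\varrho>0$, and let $\mathcal W_k=\{i\le k:|y_i|\le\varrho\}$. Put
$$\widehat G_i(v)=a(X)s_i^{-2/d}+\tfrac12\langle v-y_i,H(X)(v-y_i)\rangle.$$
We show that
$$
\max_{i\in\mathcal W_k}\,\sup_{|v|\le\varrho}|G^k_i(v)-\widehat G_i(v)|\to0\quad\text{in probability}.\tag{10}
$$
Given the whole run of the algorithm, each $i$ belongs to $\mathcal W_k$ with probability at most $\kappa_d\varrho^d/k$. So, for $\eta,\eta'>0$,
$$
\mathbb P\big(\exists i\in\mathcal W_k:\ s_i\le\eta\text{ or }\delta_i>\eta'\big)\le\kappa_d\varrho^d\Big(\eta+\frac1k\sum_{i\le k}\mathbb P(\delta_i>\eta')\Big).
$$
Thus $\max_{\mathcal W_k}1/s_i$ is tight, and $\max_{\mathcal W_k}\delta_i\to0$ in probability by $\mathcal H(t)$.

Consider the convex functions
$$\psi_i(v)=k^{2/d}\big[\underline{\mathfrak Q}^i(X+k^{-1/d}v)-\mathfrak Q(X)-k^{-1/d}\langle\nabla\mathfrak Q(X),v\rangle\big].$$
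Almost surely $\mathfrak Q$ has a second-order expansion at $X$, and $a$ is continuous. Therefore the difference between $\psi_i(v)$ and $\frac12\langle v,H(X)v\rangle-a(X)s_i^{-2/d}$ tends to zero in probability, uniformly over $i\in\mathcal W_k$ and $|v|\le\varrho+1$.

If this difference is at most $\eta\le1$, convexity and difference quotients with step $\sqrt\eta$ show that the gradients differ by at most $C\sqrt\eta$ on $|v|\le\varrho$. The tangents at $y_i$ are then close as well, which gives (10).

**c. Selection.** Given $X=x$, call *limit model* the Poisson process of intensity $\pi(x)$ with the functions $\widehat G_i$. Define $Y$ and $N$ in this model in the same way as $Y^k$ and $N^k$.

The linear map $(H(x)/(2b(x)))^{1/2}$ has determinant $\pi(x)$. It turns the limit model into that of Section 4.2 with $\theta=a(x)/b(x)$ and with all gaps multiplied by $b(x)$. Hence
$$
\mathbb E[Y\mid X=x]=\mu_{tj}(x),\qquad \mathbb E[N\mid X=x]=\kappa_d\,\pi(x)R(a(x)/b(x)).\tag{11}
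$$

We now show that selection is local. Let $G_i$ stand for $G^k_i$ or for the functions of the limit model. For $A\ge2L$, let $\mathcal E_A$ be the event that
$$\min_{i\text{ selected}}G_i(v)\le A(1+|v|)\quad\text{for all }v\text{ in the domain}.$$

Then $\mathbb P(\mathcal E_A)\to1$ as $A\to\infty$, uniformly in $k$ and $x$. Indeed, $v\mapsto r^k_t(x+k^{-1/d}v)$ is 1-Lipschitz. Apply the tail bound of Lemma 3(ii) at one point of the domain in each cube $n+[0,1]^d$, $n\in\mathbb Z^d$, that meets the domain. Outside an event of probability at most
$$\sum_n\exp\big(-\tau^d(1+|n|)^{d/2}/C\big),$$
this function is at most $\sqrt d+\tau(1+|n|)^{1/2}$ on every such cube. The sum tends to zero as $\tau\to\infty$, and Lemma 3(ii)–(iii) gives the assertion. In the limit model, use (5) and the same argument for the distance to the sites with $s_i\ge1/2$.

We always have $G_i(v)\ge|v-y_i|^2/(2L)$. Therefore $G_i(v)\le A(1+|v|)$ implies
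$$|v-y_i|\le A\sqrt{1+|v|}\le A^2+|v|/2.$$
On $\mathcal E_A$ this has three consequences:

- the minimum over selected indices at 0 is attained with $|y_i|\le A^2$;
- an index with $|y_i|\le A^2$ can win only at points with $|v|\le4A^2$;
- the winner at such a point has $|y_\ell|\le7A^2$.

So, on $\mathcal E_A$, both $(Y^k,N^k)$ and $(Y,N)$ are obtained by a truncated rule: select those $i$ with $|y_i|\le A^2$ that beat all other indices with $|y_\ell|\le7A^2$ at some site of norm at most $4A^2$.

This rule makes finitely many comparisons. Almost surely, the limit model has no tie at a site, no date equal to 0, and no site of norm $1$, $A^2$, $4A^2$ or $7A^2$. Small perturbations of the sites, dates and functions therefore leave the comparisons unchanged. By **a** and by (10) with $\varrho=7A^2$, the truncated quantities converge in distribution. Letting $A\to\infty$ gives
$$
\big(X,Y^k(X),N^k(X),X',Y^k(X'),N^k(X')\big)\Rightarrow(X,Y,N,X',Y',N'),\tag{12}
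$$
where the two triples on the right are independent and identically distributed.

For MuDA, all indices are selected and only the first of the three consequences is needed. The conclusion for $Y^k$ is the same, with $F_0$ in place of $F$.

**d. Averaging.** All moments of $Y^k(x)$ are uniformly bounded by Lemma 3. The same holds for $N^k(x)$, which for large $k$ is stochastically dominated by a binomial variable with parameters $k$ and $L\kappa_d/k$. So, for continuous $\varphi$, (11) and (12) give
$$
\mathbb E\int\varphi Y^k\to\int\varphi\mu_{tj},\qquad
\mathbb E\Big(\int\varphi Y^k\Big)^2=\mathbb E\big[\varphi(X)Y^k(X)\,\varphi(X')Y^k(X')\big]\to\Big(\int\varphi\mu_{tj}\Big)^2 .
$$
Thus $\int\varphi Y^k\to\int\varphi\mu_{tj}$ in $L^2$. Likewise, $\int\varphi N^k\to\kappa_d\int\varphi\,\pi R(a/b)$ in $L^2$.

The function $\varphi$ is uniformly continuous, and the expected proportion of trial points within $k^{-1/d}$ of the boundary of $K$ tends to zero. Therefore
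$$\int_K\varphi N^k-\frac{\kappa_d}{k}\sum_{i\in S^k}\varphi(x^i)\to0\quad\text{in }L^1.$$
This proves (8).

**e. Induction.** Apply **d** with $\varphi=q_{t-1,j'}(z,\cdot)$ and average over $j$. For each $z$ and $j'$, we get
$$k^{2/d}P_{t-1,j'}\Delta^k_t(z)\to P_{t-1,j'}\mu_t(z)\quad\text{in probability}.$$
The functions on the left have Lipschitz constants at most $Lk^{2/d}\varepsilon^k_t$, which form a tight sequence. The convergence is therefore uniform on $K\times U$. Since $k^{2/d}(\varepsilon^k_t)^{3/2}\to0$ in probability, Lemma 3(i) yields $\mathcal H(t-1)$.

Finally, $a_{tj}>0$ for $t<T$, so the assertions on $\rho_{tj}$ follow from Lemma 4. ∎

## 5. Application to long horizons and to linear programs

### 5.1. Long horizons

Let $\rho_t=\sum_jp_{tj}\rho_{tj}$. In the next theorem and its proof, $\sim$ means that the ratio tends to one uniformly over $t,j,x$ and over all problems satisfying (A1) and (A2) with given $d,L,D$. Constants depend only on $d,L,D$.

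**Theorem 2.** *Let $c_d$ be given by (1).*

*(i) As $T-t\to\infty$, we have $\pi_tR(a_{tj}/b_{tj})\sim c_d\,\nu_{tj}/\Omega_t$. Consequently,*
$$\rho_{tj}\sim c_d\,\frac{\omega_{tj}}{\omega_{t+1}+\cdots+\omega_T},$$
*which is of order $1/(T-t)$.*

*(ii) As $T\to\infty$,*
$$\sum_{t=2}^T\rho_t\sim c_d\log T.$$

*(iii) For both MuDA and CuSMuDA, the limit in (9) satisfies*
$$a_{11}(x_0)\sim\frac d2\,(\beta\alpha_d\,\Omega_1)^{1+2/d}\qquad\text{as }T\to\infty.$$

*Proof.* Put $\bar a_t=\sum_jp_{tj}\int a_{tj}\,d\pi_t$ and $\tau_{tj}=b_{tj}F(a_{tj}/b_{tj})$. By (7) and the definition of $\pi_t$,
$$
\bar a_{t-1}=\int\mu_t\,\pi_t=\bar a_t+\sum_jp_{tj}\int\tau_{tj}\,\pi_t.\tag{13}
$$
For $t<T$ we have $a_{tj}\le L\int\mu_{t+1}\le L^2\bar a_t$. Section 4.2 shows that $F$ is bounded below by $F_0(0)>0$ and above by $C(1+\theta)^\beta$. Hence
$$C^{-1}\le\tau_{tj}\le C(1+\bar a_t)^\beta.$$
By (13), $\bar a_t$ decreases in $t$ and $\bar a_t\ge(T-t)/C$.

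We first show that $a_{tj}$ is nearly constant. Let $o_t$ be the oscillation of $a_{tj}(x)$ over both $j$ and $x$. By (2) and (7),
$$o_{t-1}\le(1-1/L)\big(o_t+C(1+\bar a_t)^\beta\big).$$
Since $o_T=0$, it follows that $o_t\le CL(1+\bar a_t)^\beta$. As $\beta<1$, we get $a_{tj}(x)\sim\bar a_t$.

Put $B_t=2\bar a_t/d$. Lemma 4 and the identity $\nu_{tj}=\pi_tb_{tj}^{1-\beta}$ now give
$$
\pi_t\tau_{tj}\sim\alpha_dB_t^\beta\,\nu_{tj},\qquad \pi_tR(a_{tj}/b_{tj})\sim\gamma_dB_t^{\beta-1}\nu_{tj}.\tag{14}
$$
By (13), $B_{t-1}-B_t\sim(2/d)\alpha_d\,\omega_tB_t^\beta$, which is $o(B_t)$. Since $(1-\beta)(2/d)=\beta$,
$$B_{t-1}^{1-\beta}-B_t^{1-\beta}\sim\beta\alpha_d\,\omega_t.$$
Any fixed number of final stages contributes a bounded amount to the sum of these differences, while $\Omega_t\ge(T-t)/C$. Summation therefore yields
$$
B_t^{1-\beta}\sim\beta\alpha_d\,\Omega_t.\tag{15}
$$
Inserting (15) into (14) and using $\gamma_d=\beta c_d\alpha_d$ proves (i).

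By (i), $\rho_t\sim c_d\,\omega_t/\Omega_t\sim c_d\log(\Omega_{t-1}/\Omega_t)$. These logarithms telescope, each $\rho_t$ is at most one, and $\log\Omega_1\sim\log T$. This proves (ii).

For CuSMuDA, (iii) is (15) with $t=1$. The derivation of (15) used only bounds and asymptotics that $F$ and $F_0$ share, so it also applies to MuDA. ∎

**Corollary 1.** *Fix data $p_j,f_j,q_j$ used at all stages $t\ge2$ and for all horizons. Assume that $f_j$ and $q_j$ have second derivatives in $z$ that are continuous in all arguments, and that the optimal controls lie in the interior of $U$. Then*
$$(T-t)\rho_t\to c_d\qquad\text{as }t\to\infty\text{ and }T-t\to\infty.$$

*Proof.* The difference $\mathcal B_j\varphi-\mathcal B_j\varphi'$ lies between the extreme values of $P_j(\varphi-\varphi')$. By (2), the operator $\sum_jp_j\mathcal B_j$ is therefore a contraction for the oscillation seminorm. So, as $T-t\to\infty$ and up to additive constants, $\mathcal Q_{t+1}$ converges uniformly and $J=f_j+P_j\mathcal Q_{t+1}$ converges in $C^2$.

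By strong convexity, $u_{tj}$ converges uniformly. So does $H_{tj}$ in the interior of $K$, where it equals $J_{xx}-J_{xu}J_{uu}^{-1}J_{ux}$ at $(x,u_{tj}(x))$.

The transition densities of the optimal state also converge uniformly, and each transition contracts total variation distances by the factor $1-1/L$. Hence $\pi_t$ converges in $L^1$ to the invariant density of the limiting transition when $t$ and $T-t$ tend to infinity. Thus $\omega_t$ and $\Omega_t/(T-t)$ have the same positive limit, and Theorem 2(i) applies. ∎

**Remark 5.1.** Trial points have asymptotic density $\pi_t$. Far from the horizon, those whose cuts are selected have a density asymptotically proportional to
$$\pi_t^{d/(d+2)}(\det H_{tj})^{1/(d+2)}.$$
By Hölder's inequality, this density minimizes $\int\pi_t(\det H_{tj})^{1/d}g^{-2/d}$ over probability densities $g$. That functional governs the $L^1(\pi_t)$ error of tangents placed with density $g$; compare Theorem 3.1 of (Gaubert et al. 2011) for constant weights. In this sense Level 1 places the cuts optimally, although it never uses curvature.

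### 5.2. Linear programs

Assume that $K$ and $U$ are polytopes. Replace each $f_{tj}$ by convex polyhedral functions $f^n_{tj}$ that converge to it uniformly. Replace each $w_t$ by a finitely valued rounding $w^n_t$ within its support, with $|w^n_t-w_t|\le1/n$. The result is a multistage stochastic linear program with finitely many scenarios.

**Proposition 1.** *Run the algorithm of Section 3.2 on these linear programs, with the same initialization and the rounded samples, using any selectors, optimal solutions and subgradients. For each fixed $k$, almost surely, the selected sets equal $S^k_{tj}$ for all large $n$, and the lower bound tends to $z^k_{\inf}$.*

*Proof.* We argue by induction over the finitely many steps of the first $k$ iterations. Suppose that the cuts and trial points computed so far converge and that the selections agree. The objective of the next subproblem then converges uniformly on $K\times U$.

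In a forward step, the minimizers converge because the limiting minimizer is unique. Hence the next trial point converges.

In a backward step, the convex value functions converge uniformly, and their limit is differentiable at the limiting trial point, which is interior. Subgradients at the trial points therefore converge to its gradient (Rockafellar 1970, Theorem 24.5), and so the new cuts converge. By Lemma 2, the finitely many comparisons that determine the selection are strict in the limit. They have the same outcome for large $n$. ∎

Theorems 1 and 2 therefore also describe these linear programs, when $n$ tends to infinity before $k$.

## 6. Conclusion

For the problems considered, the proportion of cuts selected by CuSMuDA has a limit at every stage and decays harmonically with the number of remaining stages. The number of selected cuts per iteration grows like $\log T$ rather than $T$, with a constant determined by the state dimension. For long horizons, the lower bound loses nothing to first order.

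The results have three restrictions. They are iterated limits, with $k\to\infty$ before $T\to\infty$. They require transition densities bounded away from zero. They also require a disturbance revealed after the decision, whose realizations share the same cuts, so they do not cover the numerical instances of (Guigues and Bandarra 2017). Without such a disturbance, trial points can concentrate on the kinks of the current approximation. We do not know whether the harmonic law then persists with another constant.

## Appendix

We compute the two expectations used in Lemma 4. They correspond to classical constants for random polytopes in a ball, and (6) is a form of the identity of (Efron 1965). The calculation is included for completeness.

The region $\{(y,h):h\ge0,\ h+|y-v|^2<r\}$ has volume $\beta\kappa_dr^{1/\beta}$. Hence $\beta\kappa_d\,\underline G_\infty(0)^{1/\beta}$ is exponential with mean one, and $\mathbb E\,\underline G_\infty(0)=\alpha_d$.

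Consider the sets of $d+1$ points of $\Pi_\infty$ that lie on a paraboloid $h=r-|y-v|^2$ with no point of $\Pi_\infty$ strictly below it. Almost surely, the simplices spanned by their sites tessellate $\mathbb R^d$ (Gusakova et al. 2022, Section 3, with shape parameter zero). Let $(y_i,h_i)_{i=0}^d$ and $(v,r)$ correspond to the simplex containing 0.

Since $\underline G_\infty(v)=r$, we have $Z\ge r-|v|^2$. Conversely, for every $v'$ and $i$,
$$\underline G_\infty(v')-|v'|^2\le h_i+|y_i|^2-2\langle v',y_i\rangle=r-|v|^2+2\langle v-v',y_i\rangle.$$
Averaging with the barycentric coordinates of 0 shows that $Z=r-|v|^2$.

Write $y_i=v+\sqrt r\,\eta_i$ and $v=-\sqrt r\,\zeta$, so that $Z=r(1-|\zeta|^2)$. The $\eta_i$ lie in the unit ball. Let $V(\eta)$ be the volume of their convex hull. For fixed sites, the map $(v,r)\mapsto(h_0,\ldots,h_d)$ has Jacobian $2^dd!\,r^{d/2}V(\eta)$. By the multivariate Mecke formula, with the vertices in random order, $(r,\eta,\zeta)$ has density proportional to
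$$
r^{d(d+3)/2}\,e^{-\beta\kappa_dr^{1/\beta}}\;V(\eta)\,\mathbf 1\{\zeta\in\operatorname{conv}(\eta_0,\ldots,\eta_d)\}.
$$
Thus $r$ is independent of $\zeta$, and $\beta\kappa_dr^{1/\beta}$ has the gamma distribution with shape $d+1$. Therefore
$$\mathbb E\,r=(\beta\kappa_d)^{-\beta}\,\frac{\Gamma(d+1+\beta)}{d!}=\alpha_d\prod_{i=1}^d\Big(1+\frac\beta i\Big).$$

The density of $\eta$ is proportional to $V(\eta)^2$. Up to a constant, this is the squared determinant formed from the functions $1,\sqrt{d+2}\,x_1,\ldots,\sqrt{d+2}\,x_d$, which are orthonormal for the uniform probability on the ball. Put $\mathcal K(x,x')=1+(d+2)\langle x,x'\rangle$. Expanding the determinant shows that, relative to this probability, the one-point and two-point intensities of the $\eta_i$ are
$$\mathcal K(x,x)\qquad\text{and}\qquad\mathcal K(x,x)\mathcal K(x',x')-\mathcal K(x,x')^2.$$
For independent uniform points $x,x'$ of the ball, the means of $|x|^2$, $|x|^4$ and $\langle x,x'\rangle^2$ are $d/(d+2)$, $d/(d+4)$ and $d/(d+2)^2$. Hence
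$$
\mathbb E\sum_i|\eta_i|^2=\frac d{d+2}+\frac{d(d+2)}{d+4},\qquad \mathbb E\sum_{i\ne\ell}\langle\eta_i,\eta_\ell\rangle=-\frac{2d}{d+2}.
$$
Given $\eta$, the point $\zeta$ is uniform in the simplex. The second moments of its barycentric coordinates give
$$
\mathbb E|\zeta|^2=\frac{2\,\mathbb E\sum_i|\eta_i|^2+\mathbb E\sum_{i\ne\ell}\langle\eta_i,\eta_\ell\rangle}{(d+1)(d+2)}=\frac{2d}{(d+1)(d+4)}.
$$
Consequently,
$$
\mathbb EZ=\alpha_d\,\frac{d^2+3d+4}{(d+1)(d+4)}\prod_{i=1}^d\Big(1+\frac\beta i\Big)=\beta c_d\alpha_d=\gamma_d .
$$
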